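# Sharp Regret Asymptotics for Contextual Pricing with Nearly Identical Buyers under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the regret of a private pricing policy can be in the model of Tang, Ho and Liu. A buyer's valuation is a linear function of $d$ public product features plus a private shock of known distribution. The $T$ posted prices must be $\epsilon$-differentially private with respect to the shocks. We keep $d$ and $\epsilon$ fixed, let the features be arbitrary but chosen in advance, and consider uniform or exponential shocks of scale $\sigma$. Our upper bounds assume that valuations are high enough for the optimal price to sell to every buyer.

When $\sigma$ vanishes faster than every power of $1/\log T$, the minimax regret is $(2+o(1))\,d\log T/\epsilon$. This includes $\sigma=0$, where the non-private regret is $O(\log\log T)$. For fixed $\sigma\in(0,1/2)$ and $\epsilon\le1$ it is $\Theta(\log T/\epsilon)$, so privacy multiplies the leading term. For a finite catalogue offered in rotation, with $\sigma$ vanishing as above, the local minimax constant is the value of an explicit linear program. Adding one product can lower this constant from $2d$ to $d+1$, in units of the product value.

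## 1 Introduction

A retailer who learns her prices from past sales reveals something about her customers whenever a price changes. Tang et al. (2020) formalized this concern for contextual pricing. Product features and prices are public, and the prices must be differentially private with respect to each buyer's preference shock. They gave an $\epsilon$-differentially private policy with regret $\tilde O(\sqrt{dT}/\epsilon)$, and no lower bound.

The constants in their bound depend on the shock distribution. They degenerate when the shocks are small compared with the range of valuations, for instance for narrow versions of the uniform and exponential distributions in their Example 1. Without privacy, small shocks help: identical buyers can be priced with regret $O(d\log\log T+d\log d)$ (Liu et al., 2021). Such a policy reacts strongly to a handful of refused prices, which a private policy cannot do.

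In this work we determine what privacy costs in this regime. Throughout, $d$ and $\epsilon$ are fixed and the contexts are chosen in advance. The shocks are uniform or exponential with scale $\sigma$. For the upper bounds we assume that the optimal price sells to every buyer.

- **An exact constant.** If $\sigma\le(\log T)^{-\omega(1)}$, the minimax regret is $(2+o(1))\,d\log T/\epsilon$. For identical buyers this is exponentially more than the non-private regret, however large the constant $\epsilon$ is. The same formula holds for Gaussian shocks of standard deviation at most $T^{-2}$, when mean valuations are at least $1/T$.
- **A multiplicative cost at a fixed distribution.** For fixed $\sigma\in(0,1/2)$ and $\epsilon\le1$, the minimax regret is $\Theta(\log T/\epsilon)$. So $\sqrt T$ can be replaced by $\log T$, but the factor $1/\epsilon$ cannot be moved to a lower-order term.
- **The constant of every catalogue.** For finitely many products offered in rotation, with $\sigma$ as in the first item, the local minimax constant is given by a linear program. Its constraints come from the ranks of sets of products and from the faces of the cone they generate.

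The constant has two sources. First, one refusal changes the likelihood of a price sequence by at most $e^\epsilon$. Locating the parameter among about $T^d$ possibilities therefore takes $d\log T/\epsilon$ refusals. Second, a seller who settles on prices that are too low never finds out, because everyone buys. She must make this mistake have probability about $1/T$, which takes $\log T/\epsilon$ further refusals. If each of $d$ products can be underpriced separately, she pays this $d$ times.

Our policies match these counts by raising prices slowly and reacting only to noisy counts of refusals. The main difficulty is that contexts need not repeat, so a test may consume refusals and never finish. We group contexts by direction and start each group's test after a random delay, so that usually only one test is running. The lower-order terms of this construction are at least exponential in $d$, so the upper bounds are statements about long horizons.

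## 2 Related Work

**Dynamic pricing.** Kleinberg and Leighton (2003) showed that a single unknown valuation can be priced with regret $\Theta(\log\log T)$. We borrow their ascending search. Cohen et al. (2016) treated contexts using ellipsoids, as we do, and Liu et al. (2021) obtained the bound quoted above. For known, strictly log-concave shocks, Xu and Wang (2021) achieve regret $O(d\log T)$ with a constant that depends on the distribution. Work on corrupted feedback also has to guard against undetected underpricing (Krishnamurthy et al., 2021; Castiglioni and Stradi, 2026). None of these papers imposes privacy.

**Private pricing and private bandits.** The closest work is Tang et al. (2020), whose model and privacy notion we adopt. Chen et al. (2022) and Zhao et al. (2024) also protect the contexts, in demand models where regret grows as $\sqrt T$ even without privacy. In linear contextual bandits, approximate joint privacy has an additive, polylogarithmic cost (Zhou, 2026). For multi-armed bandits, Shariff and Sheffet (2018) proved a lower bound of order $\log T/\epsilon$, and Azize et al. (2025) found the exact constant for Bernoulli rewards. We know of no earlier exact constant for private pricing.

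**Techniques.** Our lower bound is a packing argument in the sense of Hardt and Talwar (2010). Plain packing gives $d$ in place of $2d$. The new step is to pack against a reference market in which the policy must also have low regret. Describing a regret constant by a linear program follows Graves and Lai (1997). We use noisy sums over disjoint blocks, as in Sajed and Sheffet (2019), and the AboveThreshold mechanism (Dwork and Roth, 2014). Algorithm 2 recovers from errors in the spirit of noisy binary search (Feige et al., 1994).

## 3 Preliminaries and Framework

**Notation.** We write $\|x\|_V=\sqrt{x^\top Vx}$ and $k(S)=\sum_{x\in S}k_x$. Logarithms are natural, and asymptotics are as $T\to\infty$. Unless stated otherwise, $C$ is a constant that may change between occurrences and may depend on any fixed parameter.

### 3.1 Contextual dynamic pricing framework

Contexts $x_1,\dots,x_T$ and a parameter $\theta$ are fixed in advance in the unit ball of $\mathbb R^d$. Buyer $t$ has valuation $v_t=\langle x_t,\theta\rangle+z_t$, where the shocks $z_t$ are i.i.d. with a known distribution. The seller sees $x_t$, posts $p_t$, and observes only the *refusal* indicator $y_t=\mathbb I\{v_t<p_t\}$.

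By *shocks of scale $\sigma\in[0,1/2)$* we mean $z=\xi-a$, where $\xi$ is uniform on $[0,\sigma]$ or exponential with mean $\sigma$, and $a=\mathbb E\xi\le\sigma$. Scale $0$ means $z=0$. The function $G(h)=\Pr(\xi<h)$ is concave on $[0,\infty)$ with $G(0)=0$, and
$$\frac{h}{h+\sigma}\le1-e^{-h/\sigma}\le G(h)\le \frac h\sigma\qquad(h>0).\tag{1}$$

We call $b_t=\langle x_t,\theta\rangle-a$ the *floor* of buyer $t$. An instance is *covered* if $b_t\ge\sigma$ for all $t$. By (1), the optimal price is then $b_t$, and it always sells. For $\sigma=0$, coverage only says that valuations are nonnegative. For Gaussian shocks we call an instance covered if $\langle x_t,\theta\rangle\ge1/T$ for all $t$.

### 3.2 Objectives

**Differential privacy.** A policy is $\epsilon$-differentially private if, for all contexts and $\theta$, changing one entry of an arbitrary shock sequence in $\mathbb R^T$ changes the probability of any set of price sequences by a factor of at most $e^\epsilon$. This is Definition 1 of Tang et al. (2020) with $\delta=0$. It also protects buyers whose shocks do not follow the model.

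**Seller's regret.** The regret is
$$\sum_{t=1}^T\Big(\sup_p\,p\Pr(v_t\ge p)-\mathbb E[p_t(1-y_t)]\Big).$$
Let $R_T^*$ be the smallest worst-case regret of an $\epsilon$-differentially private policy over covered instances. Lower bounds on $R^*_T$ also hold without the restriction to covered instances.

### 3.3 Main results

**Theorem 1.** *Fix $d$ and $\epsilon>0$. Suppose the shocks have scale $\sigma$ with $\log(1/\sigma)/\log\log T\to\infty$, allowing $\sigma=0$, or are Gaussian with standard deviation at most $T^{-2}$. Then*
$$R^*_T=(2+o(1))\,\frac{d\log T}{\epsilon}.$$

**Theorem 2.** *Fix $d$, $\epsilon\in(0,1]$, and shocks of scale $\sigma\in(0,1/2)$. For a constant $C_{d,\sigma}$ independent of $\epsilon$,*
$$(2-4\sigma-o(1))\,\frac{d\log T}{\epsilon}\le R^*_T\le C_{d,\sigma}\frac{\log T}{\epsilon}.$$

A *catalogue* is a finite set $\mathcal X$ in the unit ball that spans $\mathbb R^d$ and whose elements arrive in cyclic order. A set $H\subset\mathcal X$ is a *face* if some $e\neq0$ has $\langle x,e\rangle=0$ on $H$ and $\langle x,e\rangle>0$ on $\mathcal X\setminus H$. For positive weights $u=(u_x)$, define
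$$D(H)=d-\operatorname{rank}H+\mathbb I\{H\text{ is a face}\},$$
$$\Lambda(u)=\min\Big\{\sum_x u_xk_x:\ k\ge0,\ \ k(\mathcal X\setminus H)\ge D(H)\text{ for all }H\subseteq\mathcal X\Big\}.\tag{2}$$

**Theorem 3.** *Fix $\epsilon>0$, a catalogue $\mathcal X$, and $\theta_0$ with $\|\theta_0\|<1$ and $u_x=\langle x,\theta_0\rangle>0$ for all $x\in\mathcal X$. Let the shocks have scale $\sigma$ with $\log(1/\sigma)/\log\log T\to\infty$. For every small fixed $\rho>0$, the minimax regret of $\epsilon$-differentially private policies over $\|\theta-\theta_0\|\le\rho$ is*
$$\big(\Lambda(u)+O(\rho)+o(1)\big)\frac{\log T}{\epsilon}.$$

**Example 1.** Let $\mathcal X$ be a basis. Each $\mathcal X\setminus\{x\}$ is a face, which forces $k_x\ge2$. Since $k\equiv2$ is feasible, $\Lambda(u)=2\sum_xu_x$. If all products have value $u$, this is $2du$.

Now let $d\ge2$ and add the average of the $d$ products. It lies in no face, so $k\equiv1$ is feasible. The empty set is a face, so $k(\mathcal X)\ge d+1$. The constant drops to $(d+1)u$, because one product now certifies all the others.

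## 4 The Lower Bound

We first restate privacy in terms of refusals. For $y\in\{0,1\}^T$, let $P_y$ be the law of the prices when the policy is fed $y$ regardless of what it posts.

**Lemma 1.** *A policy is $\epsilon$-differentially private if and only if, for all contexts, $P_y\le e^\epsilon P_{y'}$ whenever $y,y'$ differ in one entry. In that case, for valuation sequences $v\le v'$ with entries in $\mathbb R\cup\{\infty\}$ and any set $A$ of price sequences,*
$$\mathbb E_v\big[e^{-\epsilon N}\mathbb I_A\big]\le{\Pr}_{v'}(A),\qquad N=\#\{t:v_t<p_t\le v'_t\}.$$

*Proof.* Suitable valuations $\pm M$ produce the feedback $y$ unless some $|p_t|\ge M$. Letting $M\to\infty$ shows that privacy implies the condition on $P_y$.

Let $y(v,p)$ be the refusals that valuations $v$ give to prices $p$. For a fixed random seed, induction on $t$ shows that the policy posts $p$ against $v$ exactly when it posts $p$ on being fed $y(v,p)$. Partition $A$ according to the pair $(y,y')=(y(v,p),y(v',p))$. On each part, $\Pr_v=P_y$ and $\Pr_{v'}=P_{y'}$, while $P_y\le e^{\epsilon\|y-y'\|_1}P_{y'}$. Summing over the parts gives both the converse and the displayed inequality. ∎

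To include Gaussian shocks, we work with a wider class of distributions. For $a\ge0$ and $\sigma\in[0,1]$, call the shocks *$(a,\sigma,q)$-steep* if $\Pr(z<-a)=q$ and $\Pr(z\ge-a+h)\le(1-q)e^{-h/\sigma}$ for all $h>0$. Shocks of scale $\sigma$ are steep with $q=0$.

**Theorem 4 (Lower bound).** *Fix $\epsilon$, a catalogue $\mathcal X$, weights $\varphi_x>0$, and a ball $\mathcal B$ with center $\theta_0$ and radius $\rho$ inside the unit ball. Let the shocks, which may depend on $T$, be $(a,\sigma,q)$-steep, with $\langle x,\theta\rangle-a-\sigma\ge\varphi_x$ for all $x\in\mathcal X$ and $\theta\in\mathcal B$. If $n=\min\{T,\lfloor1/q\rfloor\}\to\infty$, every $\epsilon$-differentially private policy has regret at least $(\Lambda(\varphi)-o(1))\log n/\epsilon$ for some $\theta\in\mathcal B$.*

*Proof.* Each round has nonnegative expected regret, so we keep only the first $n$ rounds. We may assume that their regret is at most $\log^2n$ for every $\theta\in\mathcal B$.

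**Step 1: the cost of a price.** Let $b=\langle x,\theta\rangle-a$. We claim that the expected regret of price $p$ is at least
$$(b-\sigma)\max\Big\{\Pr(v<p),\ \tfrac12\min\{|p-b|,1\}\Big\}-2q.\tag{3}$$
The optimal revenue is at least $b(1-q)$. If $p\le b$, the revenue is at most $\max\{p,0\}$ and $\Pr(v<p)\le q$, which gives (3).

If $p=b+h$ with $h>0$, put $S=\Pr(v\ge p)/(1-q)\le e^{-h/\sigma}$. Then $hS\le\sigma S\log(1/S)\le\sigma(1-S)$. So the regret is at least $(1-q)(b-\sigma)(1-S)=(b-\sigma)(\Pr(v<p)-q)$. Finally, $\Pr(v<p)\ge1-e^{-h}\ge\frac12\min\{h,1\}$.

**Step 2: the prices reveal $\theta$.** Fix a basis in $\mathcal X$. Define $\hat\theta$ by setting $\langle x,\hat\theta\rangle-a$ equal to a median price of $x$, for each $x$ in the basis. If $\|\hat\theta-\theta\|>\Delta$, at least half the prices of some product miss its floor by $\Delta/C$. By (3) and $qn\le1$,
$${\Pr}_\theta(\|\hat\theta-\theta\|>\Delta)\le\frac{C\log^2n}{n\Delta}\qquad(\theta\in\mathcal B,\ \Delta\le1).\tag{4}$$
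From now on let $\Delta=\log^3n/n$. The event $A_\theta=\{\|\hat\theta-\theta\|\le\Delta\}$ then has probability $1-o(1)$.

**Step 3: packing.** For each face $H$ fix a unit vector $e_H$ as in the definition. Choose $\rho'\in(0,\rho/4]$ with $\rho'\le\frac\rho2\langle x,e_H\rangle$ for all faces $H$ and all $x\notin H$. Draw $\theta$ uniformly from the ball of radius $\rho'$ around $\theta_0$. Let $N_x$ count the refusals of product $x$.

Fix $H$ with $j=d-\operatorname{rank}H\ge1$. Let $\Pi$ be the orthogonal projection onto $H^\perp$, and put $\bar\theta=\theta-\Pi(\theta-\theta_0)$. Define a reference market with the same shocks as follows.

- If $H$ is not a face, keep the valuations on $H$ and set the others to $\infty$.
- If $H$ is a face, use the parameter $\theta'=\bar\theta+\frac\rho2e_H\in\mathcal B$.

In both cases the reference valuations equal the true ones on $H$ and are at least as large elsewhere. The law $Q$ of the reference prices depends on $\theta$ only through $\bar\theta$. Lemma 1 gives
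$$\mathbb E_\theta\big[e^{-\epsilon N(\mathcal X\setminus H)}\mathbb I_{A_\theta}\big]\le Q(A_\theta).$$
For fixed $\bar\theta$ and $\hat\theta$, the parameters $\theta\in\bar\theta+H^\perp$ for which $A_\theta$ holds have $j$-dimensional volume at most $C\Delta^j$. By Fubini's theorem, the average of $Q(A_\theta)$ over $\theta$ is at most $C\Delta^j$.

For a face we gain one more factor. Here $\|\theta'-\theta\|\ge\rho/4$, so $A_\theta$ implies $\|\hat\theta-\theta'\|>\rho/8$. This last event depends only on $\bar\theta$ and $\hat\theta$. By (4) applied at $\theta'$, it has $Q$-probability at most $C\Delta$. In all cases, therefore,
$$\mathbb E\big[e^{-\epsilon N(\mathcal X\setminus H)}\mathbb I_{A_\theta}\big]\le C\Delta^{D(H)},$$
where the expectation includes the draw of $\theta$.

**Step 4: the linear program.** By Markov's inequality, the probability that $A_\theta$ holds and $\epsilon N(\mathcal X\setminus H)\le D(H)\log(1/\Delta)-\log\log n$ is at most $C/\log n$. Hence
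$$\epsilon\,\mathbb EN(\mathcal X\setminus H)\ge(1-o(1))D(H)\log n.$$
When $j=0$ this is trivial, since $D(H)=0$. So the vector $k_x=\epsilon\,\mathbb EN_x/\log n$ is feasible for (2) after scaling by $1+o(1)$. By (3), the average regret is at least $\sum_x\varphi_x\mathbb EN_x-2$. ∎

**Corollary 1.** *The lower bounds in Theorems 1–3 hold. For Gaussian shocks of any standard deviation $\tau\to0$,*
$$R_T^*\ge(2-o(1))\frac d\epsilon\log\min\{T,1/\tau\}.$$

*Proof.* For Theorem 3 take $\varphi_x=u_x-2\rho$.

For the other claims let $\bar e=(1,\dots,1)/\sqrt d$, and fix a small $\alpha>0$. Use the basis $x_i=(1-\alpha)\bar e+\alpha e_i$, where $e_i$ are the coordinate vectors, with $\theta_0=(1-\alpha)\bar e$ and $\rho=\alpha$. Then $\langle x_i,\theta\rangle\ge1-3\alpha$ on $\mathcal B$. Apply Theorem 4 and Example 1, and let $\alpha\to0$.

It remains to check steepness for a Gaussian with density $f$. Take $\sigma=1/\log(1/\tau)$, and let $-a<0$ be the point where the hazard rate equals $1/\sigma$. The hazard rate is increasing, so the shocks are steep. Since $f(-a)\in[1/(2\sigma),1/\sigma]$, we have $a\to0$. The Mills ratio bound gives $q\le2\tau f(-a)\le2\tau\log(1/\tau)$. ∎

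## 5 Our Algorithms

Fix $\eta\in(0,1/4]$, and put $\epsilon_1=(1-\eta)\epsilon$ and $J=\lceil2(1+\epsilon)/\eta^2\rceil$. Constants in $O(\eta)$ do not depend on $\eta$. Negative prices are always replaced by $0$, which changes no outcome on a covered instance.

### 5.1 Building blocks

**Probe.** A probe tests whether prices are above the floors. It has an error parameter $\beta<1$ and receives buyers with public prices and public weights $w_t\in(0,1]$. Let
$$m=\frac{\log(J\eta^{-J}/\beta)}{(1-\eta)\epsilon_1}.$$
The probe closes a block of buyers as soon as the block's weight reaches $\eta m$. It then publishes the block's number of refusals plus Laplace noise of scale $1/\epsilon_1$. It *fires* as soon as the published numbers sum to at least $m$. It *gives up* if it has not fired after $J$ blocks.

**Sweep.** A sweep with parameters $h\le1/8$ and $\beta$ receives buyers with public estimates $\hat b_t$ and widths $s_t>0$. It draws $U$ uniformly from $[0,1]$ and considers the levels $g=-2+(i+U)h\le2$, for $i=0,1,\dots$, in increasing order. At each level it runs a probe on fresh buyers, with prices $\hat b_t+gs_t$ and weights $w_t=G(hs_t)$. It *fails* if the lowest level fires or if none does. Otherwise it returns the first level that fires. A sweep uses total weight at most $\omega=5J(\eta m+1)/h$.

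**Phase.** A phase with parameters $h\le\eta/2$ and $\beta\le\eta$ uses a center $c$ and a positive definite matrix $V$, both frozen at its start. A context $x$ has estimate $\hat b=\langle x,c\rangle-a$, width $s=\|x\|_{V^{-1}}$, and *safe price* $\hat b-2\max\{s,1/T\}$. Buyers with $s\le1/T$ get the safe price and are otherwise ignored.

Partition the unit sphere into $K\le(C/h^2)^d$ cells of diameter at most $h^2/2$. Every other buyer has weight $G(hs)$ and belongs to the cell containing $V^{-1/2}x/s$. Each cell draws an independent delay uniformly from $[0,\Omega]$, where $\Omega=K^2(\omega+1)/\eta$. A buyer gets the safe price if the earlier buyers of his cell weigh less than its delay. Otherwise he goes to the cell's sweep.

The phase ends when some sweep ends, and it fails if that sweep fails. If the sweep returns $g$, the phase outputs the *record* $(x,s,\hat u)$. Here $x$ is the sweep's first context, $s$ is its width, and $\hat u=\langle x,c\rangle+gs$.

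**Attempt.** Let $\ell=\log\log T$. Algorithms 1 and 3 run in attempts. During an attempt we apply AboveThreshold, with privacy parameter $\eta\epsilon$ and threshold $\Gamma=\ell\log T$, to the attempt's running number of refusals. This mechanism adds Laplace noise of scale $2/(\eta\epsilon)$ to the threshold and of scale $4/(\eta\epsilon)$ to each count, and halts at the first crossing. Its halting time is $\eta\epsilon$-differentially private (Dwork and Roth, 2014, Theorem 3.23). When it halts, or when the algorithm aborts, a new attempt starts from scratch.

### 5.2 Our private pricing algorithms

For vanishing $\sigma$ as in Theorem 1, set
$$r=\max\{\sigma,e^{-\ell^2}\},\qquad Z=\exp\sqrt{\ell\log(1/r)},\qquad L=\log T.$$
Then
$$L=Z^{o(1)},\qquad Z^Cr\to0\text{ for every fixed }C,\qquad\log Z\le\ell^{3/2}.\tag{5}$$
A phase of *type* $(Z',L')$ has $h=1/(Z'L')$ and $\beta=(Z')^{-2}(L')^{-3}$. *Fine* phases have type $(Z,L)$, and *coarse* phases have type $(2,\ell^3)$.

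**Algorithm 1 (one attempt, vanishing $\sigma$).**

1. Maintain a quadratic, initially $\|\vartheta\|^2$. A record of type $(Z',L')$ adds $(Z'/s)^2(\langle x,\vartheta\rangle-\hat u)^2$ to it. Let $c$ be its minimizer and $V$ half its Hessian.
2. Run one coarse and one fine phase at all times. Send a buyer to the coarse phase if his width in that phase exceeds $r$, and to the fine phase otherwise.
3. After a fine record, start a new fine phase. After a coarse record, start both phases anew. Abort if a phase fails.

**Algorithm 2 (fixed $\sigma$).** Take $\eta=1/4$, $Z_0^2=2^{d+2}$, $h=1/(6Z_0)$ and $\beta=h/(6000dZ_0^2)$. Start from $c=0$ and $V=I$, and run phases one after another.

1. After a record, replace $c$ by the minimizer of $\|\vartheta-c\|_V^2+(Z_0/s)^2(\langle x,\vartheta\rangle-\hat u)^2$. Replace $V$ by $\frac12(V+(Z_0/s)^2xx^\top)$.
2. After a failure, keep $c$ and replace $V$ by $V/2$.

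## 6 Analysis of Privacy and Regret

### 6.1 Privacy guarantee

**Theorem 5 (Privacy guarantee).** *Algorithms 1 and 2, and Algorithm 3 of Section 7, are $\epsilon$-differentially private.*

*Proof.* The prices are functions of the contexts and of a transcript consisting of the delays, the shifts $U$, the published counts, and the halting times of AboveThreshold. Fix a transcript. It determines which buyers form each block and each attempt. Its likelihood under feedback $y$ is therefore a product of Laplace densities, AboveThreshold probabilities, and factors that do not involve $y$.

Each $y_t$ enters at most one block and at most one run of AboveThreshold. Changing it changes the likelihood by a factor of at most $e^{\epsilon_1+\eta\epsilon}=e^\epsilon$. Now apply Lemma 1. ∎

### 6.2 Guarantees for the building blocks

The next two lemmas are proved in Appendix A. Their bounds on errors and refusals also apply to a run that is cut short, since such a run is a prefix of a complete one.

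**Lemma 2 (Probe).** *Suppose the buyers refuse independently.*

*(a) If no buyer refuses, the probe fires with probability at most $\beta$.*

*(b) If each buyer refuses with probability at least $\eta w_t$, it gives up with probability at most $\beta$.*

*(c) If each buyer refuses with probability at most $\kappa w_t$, where $\kappa\ge1$, its expected number of refusals is at most $(1+2\kappa\eta)m+C\kappa$.*

**Lemma 3 (Sweep).** *Suppose $|(b_t-\hat b_t)/s_t-\zeta|\le\delta$ for all buyers. Call the sweep* wrong *if it returns $g$ with $|g-\zeta|>\delta+2h$, or if it fails although $|\zeta|+\delta+2h\le2$. It is wrong with probability at most $6\beta/h$. If $|\zeta|+\delta+2h\le2$, $\delta\le\eta h$ and $\beta\le\eta$, its expected number of refusals is at most $(1+O(\eta))m+C$.*

The *residual* of a record is $|\langle x,\theta\rangle-\hat u|/s$. A phase is *wrong* if it is ended by a wrong sweep, with $\zeta$ and $\delta$ as in the next proof.

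**Lemma 4 (Phase).** *Suppose $\|\theta-c\|_V\le Y$ at the start of a phase, where $Y\ge1$. Conditionally on the past, the following hold.*

*(a) The phase is wrong with probability at most $12\beta/h$. Its residual is always at most $3Y$. If it is not wrong, the residual is at most $3hY$, and the phase can fail only if $Y>3/2$.*

*(b) If $Y\le3/2$, its expected number of refusals is at most $(1+O(\eta))m+C$.*

*(c) Each price is within $3Y\max\{s_t,1/T\}$ of the floor. The buyers with $s_t>1/T$ have total weight at most $K(\Omega+\omega+1)$.*

*Proof.* We have
$$(b_t-\hat b_t)/s_t=\big\langle V^{-1/2}x_t/s_t,\ V^{1/2}(\theta-c)\big\rangle.$$
For each sweep, let $\zeta$ be this value at its first context. Then $|\zeta|\le Y$, and Lemma 3 applies with $\delta=h^2Y$, which is twice what is needed. The residual is $|g-\zeta|$. If $Y\le3/2$, then $|\zeta|+\delta+2h\le2$ and $\delta\le\eta h$. This gives the deterministic claims in (a), and (c) follows from the definitions.

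It remains to bound the number of sweeps that start. The contexts are fixed in advance, so the future buyers of each cell are determined at the start of the phase. Let $t_i$ be the time at which the sweep of cell $i$ would start, and $t_i'$ the time at which it would have received weight $\omega$. Either may be infinite, and both depend only on the delay of cell $i$.

Apart from the earliest sweep, sweep $j$ can start only if $t_j$ is finite and $t_i<t_j\le t_i'$ for some $i\ne j$. Given $t_j$, this confines the delay of cell $i$ to an interval of length $\omega+1$. So the sweeps that start lie in a set that is determined by the delays and has expected size at most $1+K^2(\omega+1)/\Omega=1+\eta$. Condition on the delays and apply Lemma 3 to each sweep in this set. ∎

On a covered instance, the loss in round $t$ satisfies
$$b_t-p_t(1-y_t)\le b_ty_t+(b_t-p_t)_+.$$
We call the sum of the last terms the *underpricing*.

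**Lemma 5 (Attempts).** *Suppose that in every attempt, conditionally on the past and uniformly in it, there is an event $\mathcal E$ with the following properties.*

*(i) $\Pr(\mathcal E)=1-o(1/\ell)$, and the algorithm does not abort on $\mathcal E$.*

*(ii) $\mathbb E[\mathbb I_{\mathcal E}\sum y_t]=O(\log T)$ and $\mathbb E[\mathbb I_{\mathcal E}\sum b_ty_t]\le(A+o(1))\log T$ for a constant $A$.*

*(iii) The attempt's expected underpricing, over all outcomes, is $o(\log T)$.*

*Then the total regret is at most $(A+o(1))\log T$.*

*Proof.* With probability $1-T^{-2}$, all noise variables of AboveThreshold are $O(\log T)$. It then halts only after $\Gamma/2$ refusals and allows at most $2\Gamma$. So an attempt has expected loss at most
$$(A+o(1))\log T+2\Gamma\Pr(\mathcal E^c)+o(1)=(A+o(1))\log T.$$
By (i), (ii) and Markov's inequality, it ends before round $T$ with probability $o(1)$. The expected number of attempts is therefore $1+o(1)$. ∎

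### 6.3 Regret guarantee for vanishing shocks

We prove the upper bound of Theorem 1 by checking Lemma 5 for Algorithm 1. We first count the phases, then control the estimation error, and finally bound the refusals and the underpricing.

**Step 1: the number of phases.** Let $k_0$ and $k$ be the numbers of coarse and fine records in an attempt. Let $V_0$ be $I$ plus the coarse terms of $V$. It is dominated by the matrix of the running coarse phase, so each coarse record multiplies $\det V_0$ by at least $5$. Coarse widths exceed $r$, so $5^{k_0}\le(1+4k_0/r^2)^d$. Hence $k_0=O(\ell^2)$.

Each fine record multiplies $\det V$ by $1+Z^2$, and all recorded widths exceed $1/T$. Therefore
$$Z^{2k}\le\big(1+(k+k_0)Z^2T^2\big)^d.$$
Using $k+k_0\le T$ first gives $k=o(L)$. Substituting this back gives
$$k\le(1+o(1))\frac{d\log T}{\log Z}.\tag{6}$$
At most $k_0+1\le\ell^3$ coarse phases and $k+k_0+1\le L$ fine phases start. These bounds hold on every outcome.

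**Step 2: the estimation error.** Let $Y^2$ be $1$ plus the sum of the record terms of the quadratic, evaluated at $\theta$. Then $Y$ is nondecreasing. The quadratic is nonnegative and $\|\theta\|\le1$, so $\|\theta-c\|_V\le Y$.

By Lemma 4(a), a phase of type $(Z',L')$ multiplies $Y$ by at most $1+5/L'^2$ if it is not wrong, and by at most $4Z'$ if it is. It is wrong with probability at most $12/(Z'L'^2)$. This bound on the factor thus has conditional expectation at most $1+53/L'^2$. This is why $\beta$ must be about $Z^{-2}$: a sweep has about $Z$ levels, and a false stop can multiply the error by $Z$.

Condition on the past at the start of a coarse phase. The division of future buyers between this phase and the fine phases is then fixed. Imagine that the coarse phase and the sequence of fine phases each run without being stopped by the other. They use disjoint shocks and disjoint randomness, so they are independent. The actual growth of $Y$ during the coarse phase is at most the product of their factors, whose expectation is at most
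$$(1+53/\ell^6)(1+53/L^2)^L.$$
There are at most $\ell^3$ coarse phases, so the final value of $Y$ has expectation $1+o(1)$.

Let $\mathcal E$ be the event that no phase is wrong. A union bound gives $\Pr(\mathcal E^c)=O(\ell^{-3})$. On $\mathcal E$ we have $Y\le3/2$ throughout, so no phase fails. This proves (i).

**Step 3: refusals.** On $\mathcal E$, all refusals occur in phases that start with $Y\le3/2$. By Lemma 4(b), such a fine phase has at most $(2+O(\eta)+o(1))\log Z/\epsilon$ refusals in expectation, and such a coarse phase has $O(\log\ell)$. By (5) and (6), and since $b_t\le1$, property (ii) holds with $A=(2+O(\eta))d/\epsilon$.

**Step 4: underpricing.** By (1), a buyer of width $s$ and weight $w$ has $s\le w(s+\sigma/h)$. By Lemma 4(c), a phase of type $(Z',L')$ has total weight $(Z'L')^{O(1)}$.

Buyers in fine phases have $s\le r$, because $V$ only grows. Since $\sigma\le r$, those with $s>1/T$ contribute at most $YZ^{O(1)}r$ in total, where $Y$ now denotes the final value. Buyers in coarse phases have $s\le1$ and contribute at most $Y\ell^{O(1)}$. Buyers with $s\le1/T$ contribute at most $3Y$. Step 2 and (5) give (iii).

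Lemma 5 now gives $R^*_T\le(2+O(\eta)+o(1))\,d\log T/\epsilon$, and $\eta$ is arbitrary.

**Gaussian shocks.** Run the algorithm for $\sigma=0$. Except with exponentially small probability, all shocks satisfy $|z_t|\le T^{-3/2}$. Condition on such shocks and treat $v_t\in[0,1+o(1)]$ as the floor.

For buyers with $s_t>1/T$, this moves $(b_t-\hat b_t)/s_t$ by at most $T^{-1/2}\le h^2/2$. So $\delta=h^2Y$ remains valid in Lemma 4, with $\zeta$ defined from $\theta$ as before. The constant in Lemma 4(c) becomes $4$, and the rest of the analysis is unchanged. The optimal revenue in round $t$ is at most $\mathbb E(v_t)_+$, so the same regret bound follows. This completes the proof of Theorem 1. ∎

### 6.4 Regret guarantee for fixed shocks

We prove the upper bound of Theorem 2 using Algorithm 2. In this subsection constants depend only on $d$ and $\sigma$. Since $\epsilon\le1$, we have $J\le64$ and $m\le C/\epsilon$. Put $Y=\max\{1,\|\theta-c\|_V\}$.

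**Step 1: the cost of a phase.** By (1), a nonnegative price within distance $\Delta$ of the floor has expected regret at most $\min\{1,\Delta(1+1/\sigma)\}$. By Lemma 4(c) and (1), this is at most $CYw_t$ if $s_t>1/T$, and at most $CY/T$ otherwise. So a phase costs at most $CY/\epsilon$.

**Step 2: a potential.** If a phase has residual $\varrho$, with $\varrho=0$ for a failure, the new pair $(c',V')$ satisfies
$$\|\theta-c'\|_{V'}^2\le\tfrac12(Y^2+Z_0^2\varrho^2).$$
Hence $Y'\le3Z_0Y$ always, and $Y'\le\max\{1,0.8Y\}$ if the phase is not wrong. A record increases $\log\det V$ by at least $1$, and a failure decreases it by at most $d$.

Let $\Phi=20dY-\log\det V$, and consider a completed phase that is not wrong. If $Y\le5/4$, it yields a record and $\Phi$ drops by at least $1$. If $Y>5/4$, then $\Phi$ drops by at least $4dY-d$. In both cases the drop is at least $0.8Y$. A wrong phase changes $\Phi$ by at most $-0.8Y+62dZ_0Y$, and has probability at most $1/(500dZ_0^2)$.

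Let $\Sigma$ be the expected sum of $Y$ over completed phases. The expected sum over all phases is at most $1+3Z_0\Sigma$. So the expected total change of $\Phi$ is at most
$$-0.8\Sigma+\frac{62}{500Z_0}(1+3Z_0\Sigma)\le1-0.4\Sigma.$$
By induction $V\preceq Z_0^2T^2I$, so $\Phi\ge-C\log T$. Therefore $\Sigma\le C\log T$, and Step 1 completes the proof of Theorem 2. ∎

## 7 Discussion: A Fixed Catalogue

Algorithm 1 certifies each estimate separately. With a known catalogue, the seller can share this work among products. We now prove the upper bound of Theorem 3.

Let $k$ be optimal in (2). Edmonds (1970) showed that the maximum of $f(\mathcal X)$ over vectors $f\le k$ in the independence polytope of a matroid equals $\min_H\{\operatorname{rank}H+k(\mathcal X\setminus H)\}$. Here that minimum is $d$, so $k$ dominates a convex combination of indicator vectors of bases.

By rational approximation, there is a periodic sequence of bases $B_1,B_2,\dots$, of some fixed period $M$, in which product $x$ has frequency $f_x\le k_x+\eta$. Put $\gamma_x=(k_x-f_x)_+$. Then $k_x\le f_x+\gamma_x\le k_x+\eta$.

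**Algorithm 3 (one attempt).** Use $r,Z,L$ from Section 5.2, and $h=1/(ZL)$. Let $r_j=C_0rZ^{1-j}$, where $C_0$ is a large constant depending on $\mathcal X$.

First, bisect $[-2,2]$ down to length $r$ for the floor of each $x\in B_1$. Declare a price too high if its number of refusals among $\lceil\ell^3\rceil$ buyers, plus Laplace noise of scale $1/\epsilon_1$, exceeds $\ell^3/4$. Other buyers get price $0$ meanwhile. Let $c_1$ be the parameter whose floors on $B_1$ are the resulting estimates.

Then perform steps $j=1,2,\dots$. In step $j$, put $\hat b_x=\langle x,c_j\rangle-a$, and offer $\hat b_x-2r_j$ to every buyer not used by a probe.

1. *Check.* For each $x\in\mathcal X$, run a probe at price $\hat b_x-2r_j$, with weights $G(r_j)$ and $\beta=T^{-3}$. Abort if one fires. If none fires and $r_j\le r/T$, keep these prices until the end.
2. *Locate.* For each $x\in B_j$, run a sweep with estimate $\hat b_x$, width $r_j$ and $\beta=Z^{-1-\eta}$. Abort if one fails. From the returned levels $g_x$, define $c_{j+1}$ by $\langle x,c_{j+1}-c_j\rangle=g_xr_j$ for $x\in B_j$.
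3. *Certify.* For each $x\in\mathcal X$, run a probe at price $\langle x,c_{j+1}\rangle-a+2r_{j+1}$, with weights $G(3r_{j+1})$ and $\beta=Z^{-\gamma_x-\eta}$. Abort if one gives up.

An attempt has at most $(1+o(1))\log T/\log Z$ steps. On every outcome, $\|c_n-c_j\|\le Cr_j$ for $n\ge j$.

The next lemma is where the face constraints are used.

**Lemma 6.** *Conditionally on $c_1$, for $1\le i\le n$,*
$$\Pr\big(\text{the check of step $n$ is passed and }\|\theta-c_n\|>r_i\big)\le Z^{C-(n-i)}.$$

*Proof.* Put $e=\theta-c_n$. By Lemma 2(b), except with probability $|\mathcal X|T^{-3}\le Z^{-n}$, passing the check implies $\langle x,e\rangle\ge-3r_n$ for all $x$. Add this condition to the event.

The sets $H_j=\{x:\langle x,e\rangle\le r_j\}$, for $j\le n$, form a decreasing chain. There are at most $(n+1)^{|\mathcal X|}=Z^{o(1)}$ such chains, so it suffices to bound the probability that the event occurs with one fixed chain.

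Call step $j$ *stable* if $i<j<n$ and $H_{j-1}=H_{j+1}$, and write $H$ for this common set. The chain changes at most $|\mathcal X|$ times. So there are at least $(n-i)/M-C$ disjoint runs of $M$ consecutive stable steps, and $H$ is constant on each run.

Suppose the event occurs and $j$ is stable. Then $|\langle x,e\rangle|\le3r_{j+1}$ on $H$, and $\langle x,e\rangle>r_{j-1}$ off $H$. Projecting $e$ onto $H^\perp$ moves it by at most $Cr_{j+1}$. Since $\|e\|>r_{j-1}$, the projection is nonzero, and it is still positive on $\mathcal X\setminus H$. Thus $H$ is a face. Moreover,
$$\langle x,\theta-c_j\rangle\ge\tfrac12r_{j-1}\quad(x\notin H),\qquad|\langle x,\theta-c_{j+1}\rangle|\le Cr_{j+1}\quad(x\in H).\tag{7}$$

We now bound the probability that step $j$ is completed and (7) holds, given the past and the shifts of its sweeps. For our fixed chain, this event is determined by the end of step $j$. By the first part of (7), no product outside $H$ is refused during the step.

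The possible values of $c_{j+1}$ are $hr_j$-separated and lie in a ball of radius $Cr_j$. The second part of (7) confines their components in $\operatorname{span}H$ to a ball of radius $Cr_{j+1}=CLhr_j$. Comparing volumes, at most $CL^dZ^{d-\operatorname{rank}H}$ values qualify.

Completing the step with a given value requires a specified probe to fire in the sweep of every $x\in B_j\setminus H$. It also requires the certifying probe of every $x\notin H$ to fire. By Lemma 2(a), this has probability at most
$$Z^{-(1+\eta)|B_j\setminus H|-\gamma(\mathcal X\setminus H)}.$$
A face contains no basis, so a spare factor $Z^{-\eta}$ absorbs $CL^d$. The conditional probability for step $j$ is therefore at most
$$Z^{\,d-\operatorname{rank}H-|B_j\setminus H|-\gamma(\mathcal X\setminus H)}.$$
Over a run, the exponents sum to $M\big(d-\operatorname{rank}H-(f+\gamma)(\mathcal X\setminus H)\big)$. Since $H$ is a face, (2) shows that this is at most $-M$. Multiplying over the runs proves the lemma. ∎

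*Proof of the upper bound in Theorem 3.* We check Lemma 5.

**Step 1: the good event.** The bisection takes $O(\ell^5)$ rounds. A price at most the floor is never refused, and a price at least $r$ above it is refused with probability at least $1/2$. Each such price is misjudged with probability $e^{-\Omega(\ell^3)}$. So $\|\theta-c_1\|\le r_1$ except with probability $r$. Since $c_1$ is bounded, also $\mathbb E\|\theta-c_1\|\le Cr_1$.

Suppose $\|\theta-c_j\|\le r_j$. Then the check meets no refusals. If no sweep is wrong, Lemma 3 with $\delta=0$ gives $\|\theta-c_{j+1}\|\le Chr_j\le r_{j+1}$. Each certifying price is then between $r_{j+1}$ and $3r_{j+1}$ above the floor. By concavity of $G$, it is refused with probability between $w_t/3$ and $w_t$.

Let $\mathcal E$ be the event that $\|\theta-c_1\|\le r_1$, no sweep is wrong, and no probe causes an abort. Lemmas 2 and 3 give $\Pr(\mathcal E^c)\le r+CL^2Z^{-\eta}=o(1/\ell)$. This is (i).

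**Step 2: refusals.** By Lemmas 2(c) and 3, the expected number of refusals of product $x$ on $\mathcal E$ is at most $(f_x+\gamma_x+O(\eta)+o(1))\log T/\epsilon$. Each costs at most $u_x+\rho$. So (ii) holds with $A=(\Lambda(u)+O(\rho)+O(\eta))/\epsilon$.

**Step 3: underpricing.** Apply Lemma 6 to each range $r_i<\|\theta-c_n\|\le r_{i-1}$. Above $r_1$, use $\|\theta-c_n\|\le\|\theta-c_1\|+Cr_1$ together with the case $i=1$. This gives
$$\mathbb E\big[\|\theta-c_n\|\;\mathbb I\{\text{check $n$ is passed}\}\big]\le Z^Cr_n.$$

By (1), at most $Z^C(1+\sigma/r_n)$ rounds pass from the end of check $n$ to the end of check $n+1$. Their prices are within $\|\theta-c_n\|+Cr_n$ of the floors. Their expected underpricing is thus at most $Z^C(r_n+\sigma)\le Z^Cr$. The same bound holds for the first check, and for the final period, in which $r_n\le r/T$. By (5), the total is $O(\ell^5)+o(1)$, which is (iii).

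Letting $\eta\to0$ completes the proof. ∎

## 8 Conclusion and Future Work

For nearly identical buyers, covered instances and contexts chosen in advance, the minimax regret under pure differential privacy is $(2+o(1))\,d\log T/\epsilon$ at fixed $d$ and $\epsilon$. Half of it pays for locating the parameter, and half for making sure that prices are not too low. For a fixed catalogue, program (2) says exactly how much of the second cost the products can share.

Several questions remain. Our random delays rely on the contexts being fixed in advance, and we do not know whether an adaptive adversary can force a constant above $2d$. For fixed $\sigma$ we have found the dependence on $T$ and $\epsilon$, but not on $d$. Our lower bound also uses pure privacy, and it would be interesting to know how the constant changes under $(\epsilon,\delta)$-differential privacy.

## A Properties of Probes and Sweeps

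**Proof of Lemma 2.** Put $\lambda=(1-\eta)\epsilon_1$. Each noise variable $\nu$ satisfies $\mathbb Ee^{\pm\lambda\nu}=1/(1-(1-\eta)^2)\le1/\eta$. We imagine that all $J$ blocks are generated, even if the probe fires earlier.

(a) A Chernoff bound and a union bound over the $J$ partial sums give probability at most $J\eta^{-J}e^{-\lambda m}=\beta$.

(b) The $J$ blocks have at least $J\eta^2m$ refusals in expectation. So their noisy total is below $m$ with probability at most
$$e^{\lambda m}\eta^{-J}\exp\big(-(1-e^{-\lambda})J\eta^2m\big).$$
Since $1-e^{-\lambda}\ge\lambda/(1+\epsilon)$, we have $(1-e^{-\lambda})J\eta^2\ge2\lambda$. The bound is therefore at most $\beta$.

(c) Before the last block used, the probe has not fired. The refusals up to that point number at most $m$ plus the sum of the absolute noise values, and this sum has mean $J/\epsilon_1$. Each block count has mean and variance at most $\mu=\kappa(\eta m+1)$. So the largest block count has mean at most $\mu+\sqrt{J\mu}\le2\mu+J$. Adding the two bounds proves the claim. ∎

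**Proof of Lemma 3.** Levels at most $\zeta-\delta$ meet no refusals. At the first level that is at least $\zeta+\delta+h$, if there is one, each buyer refuses with probability at least $w_t$. By Lemma 2, except with probability $(4/h+2)\beta\le6\beta/h$, none of the former fires and the latter does not give up.

In that case a returned level lies in $(\zeta-\delta,\zeta+\delta+2h]$, because the lowest level is never returned. If $|\zeta|+\delta+2h\le2$, the lowest level is at most $\zeta-\delta$ and some level is at least $\zeta+\delta+h$. So the sweep does not fail.

For the second claim, number the levels above $\zeta-\delta$ as $i=1,2,\dots$. The price at level $i$ exceeds each floor by at most $ihs_t$. By concavity of $G$, Lemma 2(c) applies with $\kappa=i$.

The price exceeds each floor by at least $\eta hs_t$ whenever $i\ge2$. For $i=1$ the same holds with probability at least $1-3\eta$ over $U$. In these cases concavity shows that Lemma 2(b) applies. Level $i\ge2$ is therefore reached with probability at most $(3\eta+\beta)\beta^{i-2}\le4\eta^{i-1}$. The expected number of refusals is at most
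$$(1+2\eta)m+C+\sum_{i\ge2}4\eta^{i-1}\big((1+2i\eta)m+Ci\big)\le(1+O(\eta))m+C.\qquad∎$$
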